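# Ordered Clustering of Directed Graphs: Seymour's Bound Is Tight

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic way to summarise a directed graph (digraph) is to split it into clusters of small diameter, ordered so that few edges point backwards. Seymour's region-growing argument from 1995 does this with a loss of $O(\log n\log\log n)$. It gives the same bound for the integrality gap of the feedback vertex set and feedback arc set problems. For undirected graphs the optimal loss is $\Theta(\log n)$. We prove that the extra factor is necessary for digraphs: the optimal loss of directed low-diameter decompositions and both integrality gaps are $\Theta(\log n\log\log n)$.

These results follow from an extremal theorem. For every polylogarithmic $g$, the largest acyclic set guaranteed in an $n$-vertex digraph of girth at least $g$ has size $n^{1-\Theta(\log\log n/g)}$. In particular, there are digraphs of girth $\Omega(\log n\log\log n)$ in which any half of the vertices contains a directed cycle.

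## 1 Introduction

The clusters of a digraph often come with an order, and most edges between clusters follow it. Laenen and Sun [11] formalised this through their flow ratio, with the aim of finding such structure in general digraphs and not only in random models. This raises a basic question: how well can the vertices of an *arbitrary* digraph be arranged into an ordered sequence of tight clusters?

The standard formulation is the *directed low-diameter decomposition* [3, 4]. For an unweighted digraph $G$ and a parameter $D$, a decomposition with *loss* $L$ is a random set $S$ of edges with two properties:

- Every edge belongs to $S$ with probability at most $L/D$.
- Any two vertices in one strongly connected component of $G-S$ are at distance at most $D$ in $G$, in both directions.

The components are the clusters. When they are sorted topologically, only edges of $S$ point backwards.

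If all directed cycles are longer than $2D$, then every cluster is a single vertex and $S$ meets every cycle. The question therefore contains a classical one. Let $\tau(G)$ be the least size of a vertex set meeting all directed cycles, and let $\tau^*(G)$ be its fractional relaxation. Seymour [14] proved that
$$\tau=O(\tau^*\log\tau^*\log\log\tau^*).$$

**Our contribution.** We show that these $\log\log$ factors cannot be removed. Let $a(n,g)$ be the largest integer such that every $n$-vertex digraph with no directed cycle shorter than $g$ has an acyclic induced subgraph on $a(n,g)$ vertices. We prove (Theorem 5.1) that
$$a(n,g)=n^{1-\Theta(\log\log n/g)}\qquad\text{for } g=(\log n)^{\Theta(1)}.$$
It follows (Corollary 5.2) that:

- Seymour's inequality is optimal up to a constant factor.
- The standard linear programs for directed feedback vertex set and feedback arc set have integrality gap $\Theta(\log n\log\log n)$.
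- The optimal loss of directed low-diameter decompositions is $\Theta(\log n\log\log n)$.

The construction is explicit. Its only non-elementary ingredient is the expansion of $\mathrm{SL}_2(\mathbb F_p)$.

**Related work.** For undirected graphs the optimal loss is $\Theta(\log n)$ [2]. Bernstein, Nanongkai and Wulff-Nilsen [3] introduced the directed version, with loss $O(\log^2n)$. Bringmann, Fischer, Haeupler and Latypov [4] improved this to $O(\log n\log\log n)$, and An and Filtser [1] study structured digraphs. Even, Naor, Schieber and Sudan [9] made Seymour's bound algorithmic and treated the weighted vertex and arc problems. The best published lower bounds that we know are $\Omega(\log n)$, both for the loss [4] and for the integrality gap [14].

The polynomial gaps for directed multicut [7] concern separating pairs in one prescribed direction, and do not apply here. Constant-factor approximation of $\tau$ was recently shown to be NP-hard [13]. Spectral approaches to ordered clusters appear in [8, 11].

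Our proof borrows several standard devices: rounding by random priorities [5, 6], the minimum-norm point of a base polytope [10], a Lindeberg-type hybrid argument, a Calderón–Zygmund stopping time, and lexicographic powers. The lower bound on $a(n,g)$ is a form of Seymour's argument. The upper bound is the new result.

## 2 Preliminaries

Cycles are directed, and the *girth* is the length of a shortest one. Logarithms are natural unless a base is shown. The letter $C$ denotes absolute constants, which may change from line to line. For probability measures we write $\mathrm{TV}(\nu,\nu')\triangleq\sup_{0\le\phi\le1}|\nu(\phi)-\nu'(\phi)|$.

Let $J$ be a sufficiently large integer, and put $P\triangleq2^J$ and $K\triangleq P^2$. Fix a prime $p\in[2^{P^2},2^{P^2+1}]$, and put $s\triangleq\lfloor\log_5\sqrt p\rfloor=\Theta(P^2)$.

**The register graph.** Let $\Gamma=\mathrm{SL}_2(\mathbb F_p)$, with generators $a_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $a_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. The Cayley graph has edges $\{x,ax\}$ for $a\in\{a_1,a_2\}$. By Selberg's theorem [12, Section 4.4], every $S\subset\Gamma$ with $|S|\le|\Gamma|/2$ has at least $|S|/C$ boundary edges. Applying this to the level sets of each coordinate shows that, for any probability measures $(\nu_x)_{x\in\Gamma}$ with average $\bar\nu$,
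$$\mathbb E_x\,\mathrm{TV}(\nu_x,\bar\nu)\le C\,\mathbb E_{x,a}\,\mathrm{TV}(\nu_x,\nu_{ax}).\tag{1}$$

Form a graph $B$ by replacing each edge $\{x,ax\}$ with a path
$$x=z_J(x,a),\ z_{J-1}(x,a),\ \dots,\ z_0(x,a)=ax.$$
The edge $z_{j+1}z_j$ has *type* $j$. The vertices $z_j(x,a)$ form *layer* $j$, which contains at least a $1/(2J)$ fraction of $B$. Let $d^j(z,z')$ be the least number of type-$j$ edges on a walk from $z$ to $z'$.

The map $x\mapsto xa_1$ extends to a type-preserving automorphism $\sigma$ of $B$, all of whose orbits have size $p$. Call $z$ *regular* if $d^j(z,\sigma^iz)\ge s$ for all $j$ and all $i\not\equiv0\pmod p$.

**Lemma 2.1.** *All but a $2/\sqrt p$ fraction of the vertices of $B$ are regular.*

*Proof.* At most $5^s\le\sqrt p$ group elements lie within distance $s$ of the identity. If $x$ is within distance $s$ of $xa_1^i\ne x$, then $xa_1^ix^{-1}\ne1$ is one of these elements, and it fixes the first column of $x$. A given non-identity matrix fixes the first column of a random $x$ with probability at most $1/(p+1)$. So this happens for at most a $1/\sqrt p$ fraction of all $x$.

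Contracting all edges not of type $j$ turns $B$ into the Cayley graph. The contraction commutes with $\sigma$ and sends each $z_l(x,a)$ to $x$ or $ax$, and the lemma follows. ∎

**States and prices.** There are $2P^2$ *registers*, with $P$ of them at each *site* $c\in[2P]$. A *state* $b$ assigns a vertex $b_\alpha\in B$ to every register $\alpha$. For $0\le j<J$, define the integer interval
$$I_j(c)\triangleq(c-2^{j+1},\,c-2^j].$$
If $\alpha$ is at site $c$ and $r\in I_j(c)$, set $j(r,\alpha)\triangleq j$ and $w_r(\alpha)\triangleq P/2^j$. If there is no such $j$, set $w_r(\alpha)\triangleq0$. For $r\in[P]$, define the pseudometric
$$d_r(b,b')\triangleq\sum_{\alpha:\,w_r(\alpha)>0}w_r(\alpha)\,d^{j(r,\alpha)}(b_\alpha,b'_\alpha).$$

The price $w_r(\alpha)$ is roughly $P/(c-r)$, and $\sum_\alpha w_r(\alpha)=JP^2$. The factor $J$ in this harmonic sum becomes the factor $\log\log n$.

A state $b'$ is a *$t$-twist* of $b$ if both of the following hold:

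- For every $\alpha$, we have $b'_\alpha=\sigma^{i_\alpha}b_\alpha$ with $0\le i_\alpha\le\sqrt p$.
- The registers with $i_\alpha>0$ and $b_\alpha$ regular have total $w_t$-weight at least $JP^2/2$.

## 3 What an ordered clustering reveals about the registers

We first study the objects that a small feedback set will produce. Let $U\triangleq\{0,\dots,K-1\}^P$. One can think of $u_r$ as a debt to account $r$, which grows by $d_r(b,b')$ when the state moves from $b$ to $b'$.

A *labelling* is a family of integer-valued functions $f_t(u,b)$, for $t\in[P]$, such that
$$f_t(u,b)\le f_t(u',b')\quad\text{whenever}\quad u_r+d_r(b,b')\le u'_r\ \text{ for all }r\le t.\tag{2}$$
It is *separating* if $f_t(u,b)<f_t(u+\mathbf 1,b')$ whenever $b'$ is a $t$-twist of $b$ and $u+\mathbf 1\in U$.

For $q\in\mathbb Z$, let $F_q\triangleq(f_t)_{t\le q}$, which is constant for $q\le0$. By (2), $F_q(\cdot,b)$ depends only on the coordinates $u_r$ with $r\le q$. Moreover, if it agrees at two points $u\le u'$, then it is constant on the box between them.

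Fix $b$, and view $U$ as a discrete torus. The edge $\{u,u+e_r\}$ has *direction* $r$. It is a *wall at time* $q\ge r$ if $u_r=K-1$ or $F_q(u,b)\ne F_q(u+e_r,b)$. A wall is *born* at the least such $q$. For intervals $A,A'\subset\mathbb Z$, put
$$\eta(A,A')\triangleq\sum_{r\in A\cap[P]}\mathbb P_u\big[\{u,u+e_r\}\text{ is a wall born in }A'\big].$$
The *perimeter* at $b$ is $\eta(b)\triangleq\eta([P],[P])$, and $\bar\eta$ is its average over all states.

Let $\nu_c(b)$ be the law of $F_{c-1}(u,b)$ for uniform $u$. For a register $\alpha$ at site $c$, let $\bar\nu_\alpha(b)$ be the average of $\nu_c(b)$ as $b_\alpha$ ranges over $\Gamma$, with the other registers fixed. Our structure theorem says that, when the perimeter is small, the labels before time $c$ reveal little about a typical register at site $c$.

**Theorem 3.1.** *There is an absolute constant $\mu_0\in(0,1/4]$ such that, for every labelling and every $\mu\in(0,\mu_0]$,*
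$$\mathbb E_{\alpha,b}\,\mathrm{TV}\big(\nu_c(b),\bar\nu_\alpha(b)\big)\le C\mu+\frac C\mu\Big(\bar\eta+\frac1P\Big),$$
*where $\alpha$ and $b$ are uniform and $c$ is the site of $\alpha$.*

**Theorem 3.2.** *There is an absolute constant $\eta_0>0$ such that every separating labelling has $\bar\eta\ge\eta_0$.*

A union bound would give Theorem 3.1 with right-hand side $O(J\bar\eta)$, which loses exactly the factor we want to gain. That bound is tight for a *fixed* point $u$: moving one register can sweep about $J\bar\eta$ walls across it. However, a moving wall enlarges one cluster while shrinking its neighbour. Since $F_q$ cannot see later coordinates, these changes largely cancel in the *law* of the label. The next three lemmas capture this cancellation with only a constant loss.

**Wall densities.** Fix $b$ and a finite interval $A\subset\mathbb Z$. We use the following notation.

- $1_A$ is the indicator vector of $A\cap[P]$, while $|A|$ is the full length of $A$.
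- $\mathbb E_{<A}$ is the conditional expectation given $u_{<A}\triangleq(u_r)_{r<\min A}$. Similarly, $\mathbb E_{\le A}$ conditions on $u_{\le A}\triangleq(u_r)_{r\le\max A}$.
- An edge with direction in $A$ is an *$A$-wall* if it is a wall at time $\max A$, and is *$A$-open* otherwise.
- $\deg_A(u)$ is the number of $A$-walls at $u$.
- $\|\nabla h\|_A\triangleq\sum_{r\in A\cap[P]}\mathbb E\big[|h(u+e_r)-h(u)|\cdot1[\{u,u+e_r\}\text{ is }A\text{-open}]\big]$.
- $\mathcal N_A(\rho)$ is the set of $u$ for which the box $[u-\rho1_A,u+\rho1_A]\subset\mathbb Z^P$ leaves $U$, or $F_{\max A}(\cdot,b)$ is not constant on it.

Call a function on $U$ *$A$-feasible* if it equals $\deg_A$ plus the net inflow of some flow that uses only $A$-open edges and carries at most one unit on each. Let $Y_A$ be the unique feasible function of least $\ell_2$-norm. The minimisation splits over the fibres on which the coordinates outside $A$ are fixed. Hence $Y_A$ depends only on $u_{\le A}$, and $\mathbb E_{<A}Y_A=\mathbb E_{<A}\deg_A$. The *wall density* is
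$$M_A\triangleq P\,Y_A/|A|.$$

**Lemma 3.3.** *We have $Y_A\ge0$, and the following statements hold.*

1. *For every function $h\ge0$ and every integer $\rho\ge1$,*
$$\mathbb E[h1_{\mathcal N_A(\rho)}]\le\mathbb E[h\min(1,\rho Y_A)]+2\rho\|\nabla h\|_A.$$
2. *If $A_1,A_2$ are the left and right halves of $A$, then for every $x>0$,*
$$\mathbb E_{<A}\min(M_A,x)\ge\mathbb E_{<A}\min\Big(\frac{M_{A_1}+M_{A_2}}2,x\Big).$$

**The error of one step.** Fix $\mu\in(0,1/4]$. A *dyadic* interval is one of the form $[m2^l,(m+1)2^l)$. Call such an interval $Q$ *hot* at $u$ if $\mathbb E_{<Q}M_Q>2^{-10}\mu$.

Let $I$ be any interval of length $2^j$ with $0\le j<J$. Let $Q(I)$ be the last dyadic interval of length $2^{j+1}$ that ends before $I$ begins, and let $\mathcal O_I$ be the event that $Q(I)$ is not hot.

Halving $I$ repeatedly gives $2^i$ *blocks of depth* $i$, for each $0\le i\le j$. For such a block $A$, let $I_{<A}$ be the part of $I$ before $A$, and put
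$$Z_A\triangleq\min(M_A,2^i)-\min(M_A,\mu).$$
With $I^+\triangleq I+2^j$, define
$$\mathcal E_I(b)\triangleq\frac P{|I|}\eta(I,I^+)+\sum_{i=0}^j2^{-i/2}\sum_{A\text{ of depth }i}\Big(\frac P{|I|}\eta(I_{<A},A)+2^{-i}\,\mathbb E[1_{\mathcal O_I}Z_A]\Big).\tag{3}$$

**Lemma 3.4.** *Suppose that $b'$ arises from $b$ by moving one register at site $c$ along an edge of type $j$, and put $I=I_j(c)$. Then $\mathcal O_I$ is the same event for $b$ and $b'$. Let $\mathcal A\subseteq\mathcal O_I$ be determined by $u_{<I}$. For a function $0\le\phi\le1$, put*
$$\psi=\mathbb E_{\le I}\,\phi(F_{c-1}(\cdot,b)),\qquad\psi'=\mathbb E_{\le I}\,\phi(F_{c-1}(\cdot,b')),\qquad V=\mathbb E\big[1_{\mathcal A}(\psi'-\mathbb E_{<I}\psi')^2\big].$$
*Then*
$$\mathbb E\big[1_{\mathcal A}\,|\mathbb E_{<I}(\psi-\psi')|\big]\le C\mu\,(V+2^{-j/2})+C\big(\mathcal E_I(b)+\mathcal E_I(b')\big).$$

The last lemma shows that the errors at all $J$ scales can be charged to the perimeter with no factor of $J$. Let $H_c(b)$ be the probability that $\mathcal O_{I_j(c)}$ fails for some $j<J$.

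**Lemma 3.5.** *For every state $b$,*
$$\sum_{j<J}\ \sum_{|I|=2^j}\mathcal E_I(b)+\sum_cH_c(b)\le\frac{CP\eta(b)}\mu.$$

## 4 Construction

Section 4.1 describes the digraph. Section 4.2 bounds its girth and the size of its feedback sets.

### 4.1 Description of the digraph

Let $\widehat U\triangleq\{0,\dots,PK-1\}^P$ and $N\triangleq P^7$. The vertices of $G$ are the triples $(u,b,\kappa)$, where $u\in\widehat U$, $b$ is a state, and $\kappa\in[2N]^P$ is a vector of *clocks*. Thus $\log|V(G)|=O(P^4)$.

There is an edge $(u,b,\kappa)\to(u',b',\kappa')$ in each of the following cases.

- A **tick** of level $t\in[P]$: $\kappa'_r=\kappa_r$ for $r<t$, $\kappa'_t>\kappa_t$, and $u'_r\ge u_r+Pd_r(b,b')$ for $r\le t$.
- A **rewind** of level $t\in[P]$: $\kappa'_r=\kappa_r$ for $r<t$, $b'$ is a $t$-twist of $b$, and $u'_r\ge u_r+P$ for $r\le t$.
- A **soft edge**, which has level $P$: $u'=u-\mathbf 1$, $b'=b$, and $\kappa'=\kappa+e_P$.

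Coordinates that are not mentioned may change arbitrarily. Only soft edges will be available for deletion.

### 4.2 Analysis

A cycle must rewind a clock. It must then undo the resulting twist, and repay the debt for doing so along soft edges.

**Lemma 4.1.** *Every non-empty closed walk in $G$ uses soft edges at least $g_0\triangleq JP^3s/2$ times.*

A tick of level $t$ can overwrite all later debts. Any topological order must therefore make its level-$t$ decisions without looking at them, and this produces a labelling.

**Lemma 4.2.** *If deleting $\varepsilon|V(G)|$ soft edges makes $G$ acyclic, then there is a separating labelling with $\bar\eta\le16P\varepsilon+C/P$.*

Let $H$ be the digraph whose vertices are the soft edges of $G$. It has an edge $e\to e'$ if a possibly empty path of ticks and rewinds leads from the head of $e$ to the tail of $e'$. The two lemmas and Theorem 3.2 give the following.

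**Theorem 4.3.** *The digraph $H$ has $\log|V(H)|=O(P^4)$, girth at least $g_0=\Theta(JP^5)$, and $\tau(H)=\Omega(|V(H)|/P)$.*

## 5 Applications

**Theorem 5.1.** *Fix $\delta\in(0,1)$. For all large $n$ and all integers $g$ with $(\log n)^\delta\le g\le(\log n)^{1/\delta}$,*
$$a(n,g)=n^{1-\Theta(\log\log n/g)},$$
*where the implied constants depend only on $\delta$.*

**Corollary 5.2.** *The following statements hold for all large $n$ and $k$.*

1. *Some $n$-vertex digraph has girth $\Omega(\log n\log\log n)$ and $\tau>n/2$.*
2. *Some digraph has $\tau^*\le k$ and $\tau=\Omega(k\log k\log\log k)$.*
3. *On $n$-vertex digraphs, the worst-case integrality gaps of the cycle-covering linear programs for feedback vertex set and feedback arc set are $\Theta(\log n\log\log n)$.*
4. *On unweighted $n$-vertex digraphs, the optimal worst-case loss of directed low-diameter decompositions is $\Theta(\log n\log\log n)$.*

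These bounds are unconditional and asymptotic, and we have not optimised the constants. They do not exclude better approximation algorithms based on stronger relaxations.

## A Omitted details from Section 3

The *straight path* from $u$ to $u\pm\rho1_A$ on the torus changes the coordinates in increasing order, by unit steps. It has $\rho$ edges in each direction of $A\cap[P]$. When $u$ is uniform, each of these edges is uniform among the edges of its direction.

### Proof of Lemma 3.3

Fix a flow that attains $Y_A$. If $Y_A(u)>Y_A(v)$ across an $A$-open edge, then a full unit flows from $u$ to $v$, since otherwise the norm could be decreased. In particular, no flow leaves the set where $Y_A$ is minimal. Summing over that set gives $Y_A\ge0$.

*First statement.* By integrating over level sets, we may assume that $h=1_S$. Put
$$S^*=\{Y_A>1/\rho\},\qquad T=S\setminus S^*,\qquad R=U\setminus(S\cup S^*),$$
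and let $e(\cdot,\cdot)$ count $A$-open edges between two sets. Every open edge between $S^*$ and $T$ carries one unit into $T$, so
$$\sum_TY_A\ge\sum_T\deg_A+e(T,S^*)-e(T,R).$$

If $u\in T\cap\mathcal N_A(\rho)$, then one of the two straight paths from $u$ to $u\pm\rho1_A$ crosses an $A$-wall. Charge $u$ to the first step of that path which crosses an $A$-wall or leaves $T$. This step starts in $T$, and each oriented edge is charged at most $\rho$ times. Hence
$$|T\cap\mathcal N_A(\rho)|\le\rho\Big(\sum_T\deg_A+e(T,S^*)+e(T,R)\Big)\le\rho\sum_TY_A+2\rho\,e(T,R).$$
Add $|S\cap S^*|$ to both sides, and use $e(T,R)\le e(S,U\setminus S)$.

*Second statement.* Add the optimal flows for $A_1$ and $A_2$, and discard the flow on every edge that is $A_1$-open but is an $A$-wall. At each endpoint of such an edge, the inflow drops by at most one while the wall count rises by one. We obtain an $A$-feasible function $Y\ge Y_{A_1}+Y_{A_2}$.

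Now work in one fibre, and fix $y>0$. The optimal flow saturates every open edge leaving $\{Y_A>y\}$, so the sum of $Y_A$ over this set is at most the sum of $Y$ over it. Thus $\sum(Y_A-y)_+\le\sum(Y-y)_+$. Since $\sum Y_A=\sum Y$, we get $\sum\min(Y_A,y)\ge\sum\min(Y,y)$. Take $y=x|A|/P$. ∎

### Proof of Lemma 3.4

Put $\Delta=P/2^j$ and $\epsilon_i=2^{-i/2}$. Primes mark quantities defined at the state $b'$, and $i$ always denotes the depth of the block $A$.

We have $d_r(b,b')\le\Delta$ for $r\in I$, and $d_r(b,b')=0$ for all other $r$. By (2), $F_q(\cdot,b)=F_q(\cdot,b')$ for $q<\min I$, so $\mathcal O_I$ is the same at both states. From now on we multiply $\psi$ and $\psi'$ by $1_{\mathcal A}$.

**Step 1: decomposing the functions.** For each block $A$ we define functions $\psi_A,\psi'_A$ of $u_{\le A}$, starting with $\psi_I=\psi$ and $\psi'_I=\psi'$.

Put $m_A=\mathbb E_{<A}\psi'_A$. If $i<j$, let $\tilde\psi_A$ and $\tilde\psi'_A$ be the truncations of $\psi_A$ and $\psi'_A$ to the interval $[m_A-\epsilon_i,m_A+\epsilon_i]$. If $i=j$, let both equal $m_A$. Define the remainders
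$$h_A=\psi_A-\tilde\psi_A,\qquad h'_A=\psi'_A-\tilde\psi'_A.$$
For the halves $A_1,A_2$ of $A$, put $\psi_{A_1}=\mathbb E_{\le A_1}\tilde\psi_A$ and $\psi_{A_2}=\tilde\psi_A$, and do the same with primes.

All these functions vanish outside $\mathcal A$. For $i\ge1$, the values of $\psi_A$, $\psi'_A$ and $m_A$ lie in the truncation interval of the parent block. Hence $|h_A|,|h'_A|\le3\epsilon_i$, and this also holds for $i=0$.

Let $V_A=\mathbb E(\psi'_A-m_A)^2$. Truncation does not increase variance, so $V_{A_1}+V_{A_2}\le V_A$. For $i<j$, the inequality $(|x|-\epsilon)_+\le x^2/(4\epsilon)$ gives $\mathbb E|h'_A|\le V_A/(4\epsilon_i)$. Summing over all blocks,
$$\sum_A2^{-i}\,\mathbb E|h'_A|\le V+3\cdot2^{-j/2}.\tag{4}$$

The truncation and the remainder are both non-decreasing functions of $\psi_A$, and $m_A$ does not depend on the coordinates in $A$. Therefore
$$\|\nabla h_A\|_A+\|\nabla\tilde\psi_A\|_A=\|\nabla\psi_A\|_A.$$
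By Jensen's inequality,
$$\|\nabla\psi_{A_1}\|_{A_1}+\|\nabla\psi_{A_2}\|_{A_2}\le\|\nabla\tilde\psi_A\|_A+2\epsilon_i\,\eta(A_1,A_2).$$
Also $\|\nabla\psi\|_I\le\eta(I,I^+)$, because $(\max I,c-1]\subset I^+$. Telescoping over the blocks, and using $A_1\subseteq I_{<A_2}$, we obtain
$$\Delta\sum_A\|\nabla h_A\|_A\le3\mathcal E_I(b),\qquad\Delta\sum_A\|\nabla h'_A\|'_A\le3\mathcal E_I(b').\tag{5}$$

**Step 2: safe points.** For a block $A$, write $L=I_{<A}$. Define
$$\mathcal S_A^-=U\setminus\big(\mathcal N_L(\Delta)\cup\mathcal N'_L(\Delta)\big),\qquad\mathcal S_A=U\setminus\big(\mathcal N_{L\cup A}(\Delta)\cup\mathcal N'_{L\cup A}(\Delta)\big),$$
with $\mathcal S_A^-=U$ when $L$ is empty. Then $\mathcal S_A\subseteq\mathcal S_A^-$, and $\mathcal S_A^-$ is determined by $u_{<A}$.

Consider the four straight paths
$$\text{from }\ u+\theta m\Delta1_A\ \text{ to }\ u+\theta m\Delta1_A+\theta\Delta1_L,\qquad\theta\in\{\pm1\},\ m\in\{1,2\}.$$
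Let $\mathcal X_A$ be the set of $u\in\mathcal S_A^-$ for which one of these paths contains a wall at time $\max A$, at either state. On $\mathcal S_A^-$ such a wall cannot be born before $A$. Hence
$$\mathbb P[\mathcal X_A]\le4\Delta\big(\eta(L,A)+\eta'(L,A)\big).\tag{6}$$

We claim that
$$\mathcal S_A^-\setminus\mathcal S_A\subseteq\mathcal X_A\cup\big(\mathcal N_A(2\Delta)\cap\mathcal N'_A(2\Delta)\big).\tag{7}$$
Let $u\in\mathcal S_A^-\setminus\mathcal X_A$, and suppose that $u\notin\mathcal N_A(2\Delta)$. The paths with $m=2$ show that $F_{\max A}(\cdot,b)$ agrees at the two corners $u\pm(2\Delta1_A+\Delta1_L)$, so it is constant between them. By (2), $F_{\max A}(\cdot,b')$ takes this same value at $u\pm\Delta1_A$. The paths with $m=1$ show that it also does so at $u\pm\Delta1_{L\cup A}$. Hence $u\in\mathcal S_A$. The case $u\notin\mathcal N'_A(2\Delta)$ is symmetric, and (7) follows.

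**Step 3: one block.** Put $\lambda=2^{-i}$, and note that
$$\min(1,2\Delta Y_A)\le2\lambda\min(M_A,2^i)\le2\lambda(\mu+Z_A).$$
Apply (7), and then Lemma 3.3(1) with $h=1_{\mathcal S_A^-}|h_A|$ and $\rho=2\Delta$. This gives
$$\mathbb E\big[1_{\mathcal S_A^-\setminus\mathcal S_A}|h_A|\big]\le3\epsilon_i\mathbb P[\mathcal X_A]+2\mu\lambda\,\mathbb E\big[1_{\mathcal S_A^-}|h_A|\big]+6\epsilon_i\lambda\,\mathbb E[1_{\mathcal O_I}Z_A]+4\Delta\|\nabla h_A\|_A.$$
The same bound holds with primes. Add the two bounds, and use $|h_A|\le|h'_A|+|h_A-h'_A|$ in the term containing $\mu$. Since $(1-2\mu\lambda)^{-1}\le e^\lambda$, we get
$$\mathbb E\big[1_{\mathcal S_A^-}|h_A-h'_A|\big]\le e^\lambda\Big(\mathbb E\big[1_{\mathcal S_A}|h_A-h'_A|\big]+\mathrm{err}_A\Big),\tag{8}$$
where
$$\mathrm{err}_A=4\mu\lambda\,\mathbb E|h'_A|+6\epsilon_i\mathbb P[\mathcal X_A]+6\epsilon_i\lambda\,\mathbb E[1_{\mathcal O_I}(Z_A+Z'_A)]+4\Delta\big(\|\nabla h_A\|_A+\|\nabla h'_A\|'_A\big).$$
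By (3)–(6),
$$\sum_A\mathrm{err}_A\le C\mu(V+2^{-j/2})+C\big(\mathcal E_I(b)+\mathcal E_I(b')\big).\tag{9}$$

**Step 4: combining the blocks.** Define
$$\delta_A^-=\mathbb E\big[1_{\mathcal S_A^-}|\mathbb E_{<A}(\psi_A-\psi'_A)|\big],\qquad\delta_A^+=\mathbb E\big[1_{\mathcal S_A}|\psi_A-\psi'_A|\big].$$
We show by induction from the smallest blocks that
$$\delta_A^-\le e^{2^{-i}}\Big(\delta_A^++\sum_{A'\subseteq A}\mathrm{err}_{A'}\Big).\tag{10}$$
For $i=j$ we have $\psi_A-\psi'_A=h_A-h'_A$, so (10) follows from (8). For $i<j$ we have
$$\delta_A^-\le\mathbb E\big[1_{\mathcal S_A^-}|h_A-h'_A|\big]+\delta_{A_1}^-,\qquad\delta_{A_1}^+=\delta_{A_2}^-,\qquad\delta_{A_2}^++\mathbb E\big[1_{\mathcal S_A}|h_A-h'_A|\big]=\delta_A^+.$$
The last identity holds because $\psi_A$ and $\psi'_A$ are truncated to the same interval, so $h_A-h'_A$ and $\tilde\psi_A-\tilde\psi'_A$ never have opposite signs. Combining these relations with (8), and with (10) for the two halves, proves (10) for $A$.

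It remains to bound $\delta_I^+$. Suppose that $u\in\mathcal S_I$ and $F_{c-1}(u,b)\ne F_{c-1}(u,b')$. By (2), $F_{c-1}(\cdot,b)$ differs at the two points $u\pm\Delta1_I$. So one of the straight paths from $u$ to these points crosses a wall born in $I^+$. Thus $\delta_I^+\le2\Delta\eta(I,I^+)\le2\mathcal E_I(b)$. The lemma now follows from (9) and from (10) with $A=I$. ∎

### Proof of Lemma 3.5

Write $\eta=\eta(b)$. We bound the terms of (3) first, and then the probabilities $H_c$.

**The terms involving $\eta$.** Consider walls of direction $r$ born at time $r+d$. They contribute only if $d\ge1$.

Among the intervals $I$ of length $k$, these walls count towards $\eta(I,I^+)$ for at most $d$ intervals, and for none unless $k>d/2$. Their total coefficient is at most $\sum_{k>d/2}Pd/k\le4P$, where $k$ runs over powers of two.

At depth $i$, they count towards $\sum_A\eta(I_{<A},A)$ only if $r$ and $r+d$ lie in different depth-$i$ blocks of $I$. This requires $k>d$, and it happens for at most $\min(k,2^id)$ intervals of length $k$. Their total coefficient is at most
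$$\sum_i2^{-i/2}\sum_{k>d}\frac Pk\min(k,2^id)\le\sum_i2^{-i/2}P(i+2)\le CP.$$
So these terms sum to at most $CP\eta$.

**A telescoping sum.** For $x>0$, put
$$\Sigma_j(x)=\sum_{|I|=2^j}\mathbb E\min(M_I,x).$$
Since $\mathbb EM_I=2P\eta(I,I)/|I|$, we have $0\le\Sigma_j(x)\le2P\eta$. By Lemma 3.3(2) and concavity, $\Sigma_j(x)$ is non-decreasing in $j$.

Say that two adjacent intervals of equal length have an *$x$-jump* at $u$ if one density is at most $x$ and the other is at least $2x$. For two such values, the Jensen gap of the concave function $\min(\cdot,3x/2)$ is at least $x/4$. Telescoping $\Sigma_j(3x/2)$ therefore gives
$$\sum_j\sum_{|I|=2^j}\mathbb P\big[I\text{ and }I^+\text{ have an }x\text{-jump}\big]\le8P\eta/x.\tag{11}$$

We deduce that, for every $x\ge\mu$,
$$\sum_{j<J}\sum_{|I|=2^j}\mathbb P\big[\mathcal O_I\cap\{M_I>x\}\big]\le CP\eta/x.\tag{12}$$
To see this, let $I^{(m)}=I-m|I|$ and $Q=Q(I)$. The interval $I^{(5)}$ ends before $Q$ begins, and $Q$ contains $I^{(m_0)}$ for some $m_0\in\{2,3\}$. Let $\mathcal J$ be the event that two consecutive intervals among $I^{(5)},\dots,I^{(0)}$ have a $2^{-l}x$-jump for some $l\in[8]$.

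If $M_I>x$ and $\mathcal J$ fails, then $M_{I^{(5)}}>2^{-5}x$. The event $\mathcal T=\mathcal O_I\cap\{M_{I^{(5)}}>2^{-5}x\}$ is determined by $u_{<Q}$. On this event, the inequality $\deg_{I^{(m_0)}}\le\deg_Q$ gives
$$\mathbb E_{<Q}M_{I^{(m_0)}}\le2\,\mathbb E_{<Q}M_Q\le2^{-9}x.$$
So, given $\mathcal T$, with probability at least $1/2$ we have $M_{I^{(m_0)}}\le2^{-8}x$, and this forces $\mathcal J$. Hence
$$\mathbb P\big[\mathcal O_I\cap\{M_I>x\}\big]\le\mathbb P[\mathcal J]+\mathbb P[\mathcal T]\le3\,\mathbb P[\mathcal J],$$
and (12) follows from (11).

**The terms involving $Z_A$.** Fix $i$, and let $\operatorname{avg}_A$ denote the average over the depth-$i$ blocks of $I$. Iterating Lemma 3.3(2) gives, for every $x>0$,
$$\operatorname{avg}_A\mathbb E_{<I}\min(M_A,x)\le\mathbb E_{<I}\min(M_I,x).$$
Use this with $x=2^i$ and with $x=\mu$. As $\mathcal O_I$ is determined by $u_{<I}$, we get
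$$\operatorname{avg}_A\mathbb E[1_{\mathcal O_I}Z_A]\le\int_\mu^{2^i}\mathbb P\big[\mathcal O_I\cap\{M_I>x\}\big]\,dx+\Big(\mathbb E\min(M_I,\mu)-\operatorname{avg}_A\mathbb E\min(M_A,\mu)\Big).$$

Now sum over $i\le j<J$ and all $I$ of length $2^j$. By (12), the integrals contribute at most $CP\eta\,(i+\log(1/\mu))$. The other terms contribute
$$\sum_{i\le j<J}\big(\Sigma_j(\mu)-\Sigma_{j-i}(\mu)\big)\le2iP\eta.$$
Multiplying by $2^{-i/2}$ and summing over $i$ gives at most $CP\eta/\mu$.

**The probabilities $H_c$.** For each $u$, consider the hot dyadic intervals of length at most $P$, and take the maximal ones. These are disjoint. The event that $Q$ is one of them is determined by $u_{<Q}$, because intervals containing $Q$ begin no later than $Q$. Therefore
$$\mathbb E\sum_{Q\text{ maximal}}|Q|\le\frac{2^{10}P}\mu\,\mathbb E\sum_{Q\text{ maximal}}\deg_Q\le\frac{2^{11}P\eta}\mu.$$
If $Q=Q(I_j(c))$, then $c\in[\min Q,\min Q+3|Q|)$, and the same is true for any interval containing $Q$. So $\sum_cH_c$ is at most three times the last bound. ∎

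### Proof of Theorem 3.1

Fix a register $\alpha$ at site $c$, the values of the other registers, and a pair $(x,a)$. Let $b^j$ be the state with $b_\alpha=z_j(x,a)$, and write $I_j=I_j(c)$. We first show that, for every $j_0\le J$,
$$\mathrm{TV}\big(\nu_c(b^{j_0}),\nu_c(b^0)\big)\le C\mu+C\mathcal E+H_c(b^0),\qquad\mathcal E\triangleq\sum_{j<J}\big(\mathcal E_{I_j}(b^{j+1})+\mathcal E_{I_j}(b^j)\big).\tag{13}$$

Steps of type at most $j$ do not change $F_q$ for $q<\min I_j$. So the event $\mathcal O_{I_j}$ is the same at all of the states $b^{j+1},b^j,\dots,b^0$, and we use this common event.

Fix $0\le\phi\le1$, and put
$$X_j=\mathbb E\big[\phi(F_{c-1}(u,b^j))\ \big|\ (u_r)_{r\le c-2^j}\big],\qquad\mathcal A_j=\bigcap_{j\le l<j_0}\mathcal O_{I_l}.$$
Define a stopped process, with values in $[0,1]$, by
$$\tilde X_{j_0}=X_{j_0},\qquad\tilde X_j=\tilde X_{j+1}+1_{\mathcal A_j}(X_j-X_{j+1}).$$
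Its drifts and variances are
$$\delta_j=\mathbb E\big|\mathbb E_{<I_j}\tilde X_j-\tilde X_{j+1}\big|,\qquad V_j=\mathbb E\big(\tilde X_j-\mathbb E_{<I_j}\tilde X_j\big)^2.$$

Since $\mathbb E\tilde X_j^2\ge\mathbb E\tilde X_{j+1}^2+V_j-2\delta_j$, we have $\sum V_j\le1+2\sum\delta_j$. Lemma 3.4, applied with $(b,b',\mathcal A)=(b^{j+1},b^j,\mathcal A_j)$, gives
$$\sum\delta_j\le C\mu\Big(\sum V_j+4\Big)+C\mathcal E.$$
For $\mu_0$ small enough, these two inequalities imply $\sum\delta_j\le C\mu+C\mathcal E$. Finally,
$$|\mathbb EX_{j_0}-\mathbb EX_0|\le\sum\delta_j+\mathbb P[\tilde X_0\ne X_0]\le\sum\delta_j+H_c(b^0),$$
which proves (13).

Now let $(x,a)$ and the other registers be uniform. Apply (1) together with (13) for $j_0=J$. Then use the triangle inequality with (13) for each other layer. This gives
$$\mathbb E_b\,\mathrm{TV}\big(\nu_c(b),\bar\nu_\alpha(b)\big)\le C\mu+C\,\mathbb E\big[\mathcal E+H_c(b^0)\big].\tag{14}$$

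The states $b^j$ are not uniform, but averaging over $\alpha$ nearly corrects this. Let $\alpha$ be uniform among the $P$ registers at site $c$. The density of $b^j$ with respect to the uniform measure, evaluated at a state $b$, is the fraction of these registers lying in layer $j$, divided by the relative size of that layer.

This density is always at most $2J$. By the Chernoff bound, it is at most $2$ for all $c$ and $j$, except on a set $\mathcal B$ of states of measure at most $2PJe^{-P/(6J)}$. Averaging (14) over all registers and applying Lemma 3.5, we obtain the bound
$$C\mu+\frac C\mu\,\mathbb E_b\big[(2+2J1_{\mathcal B})\,\eta(b)\big].$$
Since $\eta(b)\le P$, the theorem follows. ∎

### Proof of Theorem 3.2

Choose $\mu$, and then $\eta_0<1/2$, so that $\bar\eta<\eta_0$ makes the bound in Theorem 3.1 at most $1/40$ for large $J$. Suppose that a separating labelling has $\bar\eta<\eta_0$.

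**Heavy labels.** Fix $\alpha$ at site $c$. Call a label *heavy* if its $\bar\nu_\alpha(b)$-mass is at least $1/(2|U|)$, and *light* otherwise. This does not depend on $b_\alpha$, and there are at most $2|U|$ heavy labels.

Every label in the support of $\nu_c(b)$ has $\nu_c(b)$-mass at least $1/|U|$. Hence the light labels have total $\nu_c(b)$-mass at most $2\,\mathrm{TV}(\nu_c(b),\bar\nu_\alpha(b))$. Let $\lambda_\alpha$ be the probability that $F_{c-1}(u,b)$ is light, for uniform $(u,b)$. The average of $\lambda_\alpha$ over all registers is at most $1/20$.

**A label-preserving permutation.** Cut every $\sigma$-orbit into arcs of consecutive vertices, with lengths between $\sqrt p/3$ and $\sqrt p$. Put two pairs $(u,b)$ in the same class if they differ only in $b_\alpha$, their values of $b_\alpha$ lie in the same arc, and their labels $F_{c-1}$ agree.

Define a permutation $T_\alpha$ of the pairs $(u,b)$ as follows. On a class with a light label it is the identity. On a class with a heavy label it sends each element to the next one along the arc, and *wraps* the last element to the first.

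Then $T_\alpha$ preserves $u$ and $F_{c-1}$. On a uniform input, it wraps with probability at most $6|U|/\sqrt p$. This is $o(P^{-2})$, because $|U|=2^{2JP}$.

**Producing a twist.** Every register satisfies $\sum_tw_t(\alpha)\le JP$. So some $t\in[P]$ has
$$\sum_\alpha w_t(\alpha)\lambda_\alpha\le JP^2/10.$$
Take a uniform pair $(u,b)$, and apply to it all $T_\alpha$ with $w_t(\alpha)>0$, in a fixed order. Call the result $(u,b')$. Every intermediate pair is uniform, and so is $(u,b')$. All these registers have sites $c>t$, so $f_t(u,b')=f_t(u,b)$.

With probability $1-o(1)$ there is no wrap. By Lemma 2.1, the registers that are irregular or do not move have expected $w_t$-weight at most $(1/10+o(1))JP^2$. By Markov's inequality, $b'$ is therefore a $t$-twist of $b$ with probability at least $1/2$.

In that case either $u+\mathbf 1\notin U$, or $f_t(u,b')=f_t(u,b)<f_t(u+\mathbf 1,b')$. Either way, the straight path from $u$ to $u+\mathbf 1$ crosses a wall at the state $b'$. This has probability at most $\bar\eta<1/2$, which is a contradiction. ∎

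## B Omitted details from Section 4

### Proof of Lemma 4.1

Let $t$ be the least level of an edge in the walk. Edges of higher level preserve $\kappa_t$, while ticks and soft edges of level $t$ increase it. So the walk contains a rewind of level $t$. Start the walk with this rewind, and let $b$ be the state at its tail.

Only soft edges decrease $u_t$, each by one. It therefore suffices to show that the other edges increase $u_t$ by at least $g_0$ in total. If there are at least $\sqrt p$ rewinds, they alone contribute $P\sqrt p\ge g_0$.

Otherwise, let $i_\alpha$ be the total exponent of $\sigma$ applied to register $\alpha$ by the rewinds, so that $0\le i_\alpha<p$. From each state along the walk, undo all twists made so far. The resulting sequence leads from $b$ to $b^*\triangleq(\sigma^{-i_\alpha}b_\alpha)_\alpha$, and it changes only at ticks. Each tick keeps its $d_t$-length, since $\sigma$ preserves every $d^j$. By the triangle inequality, the ticks increase $u_t$ by at least $Pd_t(b,b^*)$.

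The first rewind is a $t$-twist of $b$. So the registers with $b_\alpha$ regular and $0<i_\alpha<p$ have $w_t$-weight at least $JP^2/2$. Hence $Pd_t(b,b^*)\ge JP^3s/2$. ∎

### Proof of Lemma 4.2

Let $n=|V(G)|$, and let $\pi:V(G)\to[n]$ be a topological order of the remaining digraph. Write $y=(u,b)$ with $u\in\widehat U$. Define the preorder
$$y\preceq_ty'\iff u_r+Pd_r(b,b')\le u'_r\ \text{ for all }r\le t.$$

**Step 1: labels on $\widehat U$.** Choose a clock vector $\kappa$ uniformly. For $\ell\in[2N]$, define
$$\pi_t(y,\ell)=\min\big\{\pi(y',\kappa'):\ y\preceq_ty',\ \ \kappa'_r=\kappa_r\text{ for }r<t,\ \ \kappa'_t=\ell\big\}.$$
This is non-decreasing in $y$ with respect to $\preceq_t$.

An *extension* of $(t,y,\ell)$ is a vertex in this minimum that has $b'=b$ and $u'_r=u_r$ for all $r\le t$. Because of the ticks, every extension $v$ satisfies
$$\pi_t(y,\ell)\le\pi(v)<\pi_t(y,\ell+1)\qquad(\ell<2N).\tag{15}$$

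For $\ell\le N$, consider the non-empty integer intervals
$$W_{t,\ell}(y)=\big[\pi_t(y,\ell),\ \pi_t(y,2N+1-\ell)\big],$$
which shrink as $\ell$ grows. Choose $\ell$ uniformly from $\{3,\dots,N-2\}$, and independently choose a uniformly random priority order on $[n]$. Let $\hat f_t(y)$ be the element of $W_{t,\ell}(y)$ with the highest priority.

Moving both endpoints of an interval to the right cannot move its highest-priority element to the left. So $\hat f_t$ is non-decreasing with respect to $\preceq_t$.

Suppose that $b'$ is a $t$-twist of $b$, that $u+P\mathbf 1\in\widehat U$, and put $y'=(u+P\mathbf 1,b')$. A rewind leads from an extension of $(t,y,2N+1-\ell)$ to an extension of $(t,y',1)$. By (15), $W_{t,\ell}(y)$ lies strictly to the left of $W_{t,\ell}(y')$. Hence $\hat f_t(y)<\hat f_t(y')$.

**Step 2: the labels rarely change along the diagonal.** Let $y$ be uniform, and put $y^-=(u-\mathbf 1,b)$. Let $\beta_t(\ell)$ be the event that no extension of $(t,y,\ell)$ has a surviving outgoing soft edge.

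The events $\beta_t^*\triangleq\beta_t(\kappa_t)$ increase with $t$, and we set $\beta_0^*=\emptyset$. The last of them says that the vertex $(y,\kappa)$ has no surviving outgoing soft edge, so
$$\mathbb P[\beta_P^*]\le\varepsilon+\frac1K+\frac1{2N}.$$

Neither $\beta_{t-1}^*$ nor the family $\beta_t(\cdot)$ depends on $\kappa_t$. Therefore
$$\mathbb P\Big[\big(\beta_t(\ell)\cup\beta_t(2N+1-\ell)\big)\setminus\beta_{t-1}^*\Big]\le\frac{2N}{N-4}\,\mathbb P\big[\beta_t^*\setminus\beta_{t-1}^*\big].$$
Summing over $t$ shows that, except with probability $4\,\mathbb P[\beta_P^*]$, none of the events $\beta_t(\ell)$ and $\beta_t(2N+1-\ell)$ occurs.

Assume this, and assume that $u-\mathbf 1\in\widehat U$. For $\ell'\in\{\ell,2N+1-\ell\}$, a surviving soft edge leads from an extension of $(t,y,\ell')$ to an extension of $(t,y^-,\ell')$ or $(t,y^-,\ell'+1)$. By monotonicity and (15),
$$\pi_t(y^-,\ell')\le\pi_t(y,\ell')\le\pi_t(y^-,\ell'+2).$$
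So both $W_{t,\ell}(y)$ and $W_{t,\ell}(y^-)$ contain $W_{t,\ell+2}(y^-)$, and both are contained in $W_{t,\ell-2}(y^-)$.

The two labels therefore agree unless the highest-priority element of the outer interval misses the inner one. For fixed $y$ and $\kappa$, this has probability at most
$$\frac1{N-4}\sum_{\ell=3}^{N-2}\log\frac{|W_{t,\ell-2}(y^-)|}{|W_{t,\ell+2}(y^-)|}\le\frac{4\log n}{N-4}=O(P^{-3}).$$
Take a union bound over $t$. We can then fix $\kappa$, $\ell$ and the priorities so that $\widehat F=(\hat f_1,\dots,\hat f_P)$ satisfies
$$\varepsilon'\triangleq\mathbb P_y\big[u-\mathbf 1\notin\widehat U\ \text{ or }\ \widehat F(y)\ne\widehat F(y^-)\big]\le4\varepsilon+C/P^2.$$

**Step 3: passing to a coarser grid.** Fix $b$, and give each real point $x\in[0,PK)^P$ the label $\widehat F(\lfloor x\rfloor,b)$. Let $\rho(x)$ be the minimum of $1$ and the $\ell_\infty$-distance from $x$ to the points with a different label.

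The function $\rho$ is $1$-Lipschitz for $\ell_\infty$. Hence $\|\nabla\rho\|_1\le1[\rho<1]$ almost everywhere. By monotonicity, $\rho(x)=1$ whenever both points $\lfloor x\rfloor\pm\mathbf 1$ lie in $\widehat U$ and have the label of $x$. So $\mathbb P_{x,b}[\rho(x)<1]\le2\varepsilon'$.

If $x$ and $x+Pe_r$ lie in the cube and have different labels, then $\rho$ vanishes somewhere between them. In that case
$$1\le1[\rho(x)<1]+\int_0^P|\partial_r\rho(x+\theta e_r)|\,d\theta.$$
Taking expectations and summing over $r$, the probabilities of these events add up to at most $2P\,\mathbb P[\rho<1]\le4P\varepsilon'$.

For an offset $o\in\{0,\dots,P-1\}^P$, define $f_t(v,b)=\hat f_t(Pv+o,b)$ for $v\in U$. By Step 1, this is a separating labelling. The walls with $v_r=K-1$ contribute $P/K$ to its perimeter. So some offset gives
$$\bar\eta\le P/K+4P\varepsilon'\le16P\varepsilon+C/P.\qquad∎$$

### Proof of Theorem 4.3

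We have $|V(H)|\le|V(G)|$, which gives the bound on the size. A cycle of length $k$ in $H$ yields a closed walk in $G$ with exactly $k$ soft edges, so $k\ge g_0$ by Lemma 4.1.

Conversely, every cycle of $G$ contains soft edges, again by Lemma 4.1, and these form a cycle of $H$. So deleting a feedback vertex set of $H$ from the edges of $G$ makes $G$ acyclic. By Lemma 4.2 and Theorem 3.2,
$$\eta_0\le16P\,\frac{\tau(H)}{|V(G)|}+\frac CP.$$
For large $J$, this gives $\tau(H)\ge\eta_0|V(H)|/(20P)$. ∎

## C Omitted details from Section 5

### Proof of Theorem 5.1

**Upper bound.** Let $P$ be the largest power of two with $P^6\le(\log n)^\delta$. Then $J=\Theta(\log\log n)$ and $g_0\le P^6\le g$.

Put $k=\lceil g/g_0\rceil$. Replace every vertex of $H$ by a directed path on $k$ vertices, with incoming edges attached to its first vertex and outgoing edges to its last. The resulting digraph $H'$ has girth at least $g$, and $\log|V(H')|=O(P^4)$. Since $\tau(H')=\tau(H)$, every acyclic set in $H'$ has density at most $1-\epsilon$, where
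$$\epsilon=\Omega\Big(\frac1{Pk}\Big)=\Omega\Big(\frac{JP^4}g\Big).$$

The lexicographic product of two digraphs has an edge $(x,y)\to(x',y')$ if $x\to x'$, or if $x=x'$ and $y\to y'$. Its girth is at least the smaller of the two girths. An acyclic set in the product has an acyclic projection to the first factor, and all its fibres are acyclic. So the $m$-th lexicographic power of $H'$ has girth at least $g$, and its acyclic sets have density at most $(1-\epsilon)^m$.

Take
$$m=\Big\lfloor\frac{\log n}{2\log|V(H')|}\Big\rfloor=\Omega\Big(\frac{\log n}{P^4}\Big),$$
so that the power has at most $\sqrt n$ vertices. Take just enough disjoint copies of it to reach $n$ vertices, and delete the surplus vertices. This shows that
$$a(n,g)\le(n+\sqrt n)\,e^{-\epsilon m}.$$
Here $\epsilon m=\Omega(J\log n/g)$, which is much larger than $1/\sqrt n$. Hence $a(n,g)\le n^{1-\Omega(\log\log n/g)}$.

**Lower bound.** We use region growing, as in [14]. Put $R=\lfloor(g-1)/2\rfloor$ and $\theta=1-\log(3\log n)/R\in(0,1)$. We show by induction that every digraph with $m\le n$ vertices and girth at least $g$ has an acyclic set of size at least $m^\theta$. This is clear for $m\le2$.

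For $m\ge3$, the out-ball and the in-ball of radius $R$ around a vertex meet only at that vertex. After reversing all edges if necessary, the out-ball has at most $2m/3$ vertices. Let $v_rm$ be the size of the out-ball of radius $r$.

If $v_{r+1}>v_r^\theta$ for all $r<R$, then $\log(1/v_R)\le\theta^R\log m\le1/3$, which contradicts $v_R\le2/3$. So $v_{r+1}\le v_r^\theta$ for some $r<R$.

No edge leads from the ball of radius $r$ to the complement of the ball of radius $r+1$. Applying the induction hypothesis to these two sets gives an acyclic set of size at least
$$m^\theta\big(v_r^\theta+(1-v_{r+1})^\theta\big)\ge m^\theta.\qquad∎$$

### Proof of Corollary 5.2

The upper bounds in statements 3 and 4 are proved in [9, 14] and [4], respectively. We prove the lower bounds.

Apply Theorem 5.1 with $\delta=1/2$ and $g=\lceil\gamma\log n\log\log n\rceil$, for a small enough absolute constant $\gamma>0$. This gives an $n$-vertex digraph $G_1$ of girth at least $g$ with $\tau(G_1)>n/2$, which is statement 1.

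Giving every vertex weight $1/g$ shows that $\tau^*(G_1)\le n/g$. This proves the vertex part of statement 3. Taking $n=\lfloor\gamma k\log k\log\log k\rfloor$ proves statement 2.

For the remaining statements, replace each vertex of $G_1$ by a directed path with $n^3$ edges. Replace each edge $x\to y$ by $n$ internally disjoint paths of length two, from the end of the path for $x$ to the start of the path for $y$. The resulting digraph $G_2$ has $O(n^4)$ vertices, at most $3n^4$ edges, and girth at least $gn^3$.

Deleting at most $n/2$ edges of $G_2$ damages at most $n/2$ of the vertex paths, and leaves a surviving connection for every edge of $G_1$. So a cycle remains, and every feedback arc set has more than $n/2$ edges. On the other hand, weight $1/(gn^3)$ on every edge is a fractional solution of value at most $3n/g$. The integrality gap is therefore at least $g/6$.

Finally, take a decomposition of $G_2$ with loss $L$ and $D=\lfloor(gn^3-1)/2\rfloor$. No two distinct vertices are within distance $D$ in both directions, so the deleted edges always form a feedback arc set. Taking expectations gives $n/2\le3n^4L/D$, and hence $L=\Omega(g)$.

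Since $\log|V(G_2)|=\Theta(\log n)$, padding with isolated vertices gives both bounds for every large number of vertices. ∎
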